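\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\title{Safe Output Regulation of Hyperbolic PDE-ODE Systems under Distributed One-Sided Constraints: A Real-Frequency Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when a linear hyperbolic PDE-ODE system can be regulated under a compact family of one-sided linear state constraints. There may be one constraint for every point of the spatial domain, and the ODE need not be strict-feedback or minimum phase. We assume an exponentially input-to-state stable linear regulator, initial data in a known bounded set, an asymptotically safe steady state, and no input saturation. The constraints must hold after a deadline and may lose only an arbitrarily small margin before it. The criterion is that, for each real $s\ge0$, the plant have a solution $e^{st}X_s$ on which all constraint functionals are positive. We prove that:
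1) With one input, or with finitely many constraints, one deadline can be met for all barriers and all bounded data sets if and only if the criterion holds;
2) With one input, the deadline of each constraint can then be placed arbitrarily soon after the control first reaches it;
3) If the criterion first fails at $s^*>0$, the least time needed to clear a barrier of height $N$ from a unit margin is asymptotic to $(\ln N)/s^*$;
4) With one input, a single controller serves every compact connected set of plants that meet the criterion and on which the regulator works uniformly.
The controller is the given regulator plus one precomputed signal. As an application, the entire cable of a UAV with a suspended payload is kept clear of an obstacle.
\end{abstract}

\section{Introduction}
\subsection{Output Regulation of Hyperbolic PDEs}
Without state constraints, tracking and disturbance rejection for linear hyperbolic PDEs are well understood. Backstepping gives observer-based regulators \cite{Aamo,Deutscher1}, and internal models make regulation robust to parameter errors \cite{Deutscher2,Paunonen}. These designs do not keep the transient out of an unsafe region.

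Wang and Krstic \cite{WK} introduced safe output regulation for a $2\times2$ hyperbolic PDE driving a strict-feedback ODE. They enforce one constraint, on an ODE output of full relative degree, for a known plant. They leave the combination of safety with internal-model regulators as future work. In their UAV example the payload avoids a barrier, while the cable that carries it is unconstrained. This raises the question studied here: which constraints, in particular on the distributed state, are compatible with regulation, and how soon can they be enforced?

\subsection{Safe Control}
Control barrier functions (CBFs) \cite{Ames} and nonovershooting backstepping \cite{KB} underlie the safe designs for PDE and delay systems in \cite{WK,WK2,Zhao,Jiang}, each of which constrains one ODE output. The Stefan design \cite{Koga} also constrains a temperature profile, by means of the parabolic maximum principle. Wave equations have no such principle. Pighin and Zuazua \cite{PZ} keep a wave nonnegative while steering it between positive steady states in a large time, by a method inspired by quasi-static deformation \cite{CT}.

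For ODEs, safety filters with infinitely many constraints are studied in \cite{Cohen}, and positive real zeros are known to make filtered trajectories unbounded \cite{Mestres}. Real nonnegative zeros are the only obstruction to monotonic tracking of a finite-dimensional scalar plant \cite{Darbha,Taghavian}, and they force a tradeoff between undershoot and settling time \cite{Lau}. Real-eigenvalue tests also govern finite-dimensional systems with conic constraints, under invertibility or domain conditions \cite{AFO,HC,EC}. Our criterion is of this type. Its proof is related to the positive multipliers of Fekete and P\'olya \cite{FP} and their versions for a single convolution kernel \cite{DE,KV}. Here one vector signal must serve a continuum of outputs, each with its own deadline.

\subsection{Main Contributions}
The following results hold under the assumptions of Sec.~\ref{sec:problem}.

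1) For one input, or finitely many constraints, we give a necessary and sufficient condition for safe regulation with a deadline independent of the barriers and the initial data (Theorems~\ref{th:suff} and~\ref{th:nec}). Unlike \cite{WK,WK2,Zhao}, it covers pointwise constraints on the PDE state and nonminimum-phase ODEs. Necessity holds against all controllers.

2) For one input, each deadline is arbitrarily close to the limit set by the propagation speed. For any number of inputs and constraints, we find the exact logarithmic growth rate of the deadline with the height of the barrier.

3) For one input, safety requires no reduction of a compact connected uncertainty set on which a robust regulator works, provided each plant in it meets the criterion (Theorem~\ref{th:robust}). This answers, for such regulators, the internal-model question of \cite{WK}.

The idea of adding a precomputed signal that dominates the unknown transient is taken from \cite{WK}, where a decaying exponential suffices because the target ODE is a chain of CBFs. We use a signal whose growth rate sweeps slowly down the real axis.

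\subsection{Notation}
\begin{itemize}
\item $\mathcal X$ is the Banach space of pairs $X=(Y,\zeta)$ with $Y\in\R^n$ and $\zeta$ a bounded Borel vector function on $[0,1]$. Its norm is $\|X\|=|Y|+\sup_x|\zeta(x)|$.
\item $\hat X(s)=\int_0^\infty e^{-st}X(t)\,dt$, taken pointwise in $x$.
\item For a signal $m$ on $\R$, its past at time $t$ is $m_t(\tau)=m(t+\tau)$, $\tau\le0$.
\item $C_c$ denotes the continuous functions with compact support in $(0,\infty)$, and $a^\pm=\max\{\pm a,0\}$.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}
\subsection{Plant}
Let $\zeta=(z,w)\in\R^{n_z}\times\R^{n_w}$ and $U\in\R^{n_u}$. For $x\in[0,1]$ and $t>0$, consider
\begin{align}
\dot Y(t)&=AY(t)+Bw(0,t)+G_1v(t),\label{eq:p1}\\
\zeta_t(x,t)&=\Lambda(x)\zeta_x(x,t)+\Sigma(x)\zeta(x,t)+G_2(x)v(t),\\
z(0,t)&=Pw(0,t)+CY(t)+G_3v(t),\\
w(1,t)&=Qz(1,t)+G_4v(t)+EU(t).\label{eq:p4}
\end{align}
The matrix $\Lambda\in C^1$ is diagonal, with negative entries for $z$ and positive entries for $w$. The matrices $\Sigma,G_2$ are continuous, and $E$ has full column rank. The plant of \cite{WK} has $n_z=n_w=n_u=1$.

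For real $s$ and $(Y_0,\zeta_0)\in\mathcal X$, consider also the boundary value problem
\begin{equation}\label{eq:bvp}
\begin{aligned}
(sI-A)Y-Bw(0)&=Y_0,& s\zeta-\Lambda\zeta'-\Sigma\zeta&=\zeta_0,\\
z(0)&=Pw(0)+CY,& w(1)&=Qz(1)+EU.
\end{aligned}
\end{equation}
A solution $X=(Y,\zeta)$ with $(Y_0,\zeta_0)=0$ is called a \emph{mode at $s$}. It determines $U$, and $e^{st}(X,U)$ solves the plant with $v=0$.

Solutions of \eqref{eq:p1}--\eqref{eq:p4} are defined at every point by integration along characteristics. We use two standard consequences of the resulting integral equations.
\begin{itemize}
\item[(F1)] Each $X(0)\in\mathcal X$ and each locally bounded Borel input give a unique solution, and the solution map commutes with bounded pointwise limits of inputs. If $X(0)=0$, $v=0$ and $U\in C_c$, the solution is continuous and $O(e^{\omega_0t})$, where $\omega_0\ge0$ depends only on the plant.
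\item[(F2)] If $v=0$ and $\|X(t)\|=O(e^{s't})$ with $s'<s$, then $(\hat X(s),\hat U(s))$ solves \eqref{eq:bvp} with $(Y_0,\zeta_0)=X(0)$.
\end{itemize}

\subsection{Exogenous signal model and regulator}
References and disturbances come from $\dot v=Sv$, where $S$ is diagonalizable with imaginary spectrum. The tracking error is $e=C_eX-P_rv$. The measurement is $y=\mathcal MX+\mathcal Nv$, with values in a Banach space $\mathcal Y$. The maps $C_e,\mathcal M,\mathcal N$ are linear and bounded.

Let $\mathcal K$ be a linear time-invariant controller, with state $\chi$ in a Banach space. We apply
\begin{equation}\label{eq:law}
U=m_U+\mathcal K[\,y-m_y\,],
\end{equation}
where $m=(m_U,m_y)$ is a continuous signal with values in $\mathcal U=\R^{n_u}\times\mathcal Y$. Only $m$ is to be designed. The first assumption says that $\mathcal K$ solves the regulation problem without constraints.

\begin{assumption}\label{as:reg}
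The closed loop has a unique solution for all initial states and continuous $m$. There are linear maps $\Pi,\Pi_c$ with $C_e\Pi=P_r$, and constants $M,\omega>0$, such that
\begin{multline}\label{eq:iss}
\|X(t)-\Pi v(t)\|+\|\chi(t)-\Pi_cv(t)\|\\
\le Me^{-\omega t}\big(\|X(0)\|+\|\chi(0)\|+|v(0)|\big)+M\sup_{0\le\tau\le t}e^{-\omega(t-\tau)}|m(\tau)|.
\end{multline}
\end{assumption}

The Appendix constructs such a regulator for $2\times2$ plants with full information. Observer-based backstepping regulators, such as that of \cite{WK} without its safety terms, are of the same kind. Their transformations are isomorphisms in the supremum norm, and their target systems are cascades of transport equations and Hurwitz ODEs, into which $m$ enters additively.

\subsection{Control objective}
The constraints are indexed by a compact metric space $K$. For $\kappa\in K$, let
\[
\ell_\kappa X=c_\kappa^TY+\int_{[0,1]}\zeta^Td\mu_\kappa ,
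\]
where $\mu_\kappa$ is a finite vector Borel measure. We require that $|\ell_\kappa X|\le\|X\|$, after a common scaling, and that $\kappa\mapsto\ell_\kappa X$ be continuous whenever $\zeta$ is continuous. ODE states, spatial integrals, and the values of a PDE state at all $x\in[0,1]$ are examples. Constraint $\kappa$ is $h_\kappa(t)\ge0$, where
\[
h_\kappa(t)=\ell_\kappa X(t)-b_\kappa(v(t),t).
\]

\begin{assumption}\label{as:bar}
The data $(X(0),\chi(0),v(0))$ lie in a known bounded set $\mathcal D$. The barrier $b_\kappa(v(t),t)$ is bounded uniformly in $\kappa$, $t$ and the data, and
\[
\liminf_{t\to\infty}\ \inf_{K,\,\mathcal D}\ \big[\ell_\kappa\Pi v(t)-b_\kappa(v(t),t)\big]\ge0 .
\]
\end{assumption}

The steady state may thus approach the boundary of the safe set, as in \cite{WK}. No smoothness of $b$ is needed. Let $h^0_\kappa$ denote $h_\kappa$ under the unmodified regulator, $m=0$.

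\begin{definition}\label{def:obj}
Let $T:K\to(0,\infty)$ be continuous and $\delta>0$. A controller is \emph{safe with deadline $T$ and tolerance $\delta$} if, for all data in $\mathcal D$ and all $\kappa\in K$:
\begin{enumerate}
\item[1)] all states are bounded and $X(t)-\Pi v(t)\to0$, so that $e(t)\to0$;
\item[2)] $h_\kappa(t)\ge0$ for $t\ge T(\kappa)$;
\item[3)] $h_\kappa(t)\ge h_\kappa^0(t)-\delta$ for $t\ge0$.
\end{enumerate}
\end{definition}

Property 3) forbids buying later safety with an earlier violation. It gives safety for all time in Corollary~\ref{cor:inv}. The \emph{arrival time} of constraint $\kappa$ is
\[
D(\kappa)=\inf\{t\ge0:\ \ell_\kappa X(t)\ne0\text{ for some solution with }X(0)=0,\ v=0\}.
\]
No input affects $h_\kappa$ on $[0,D(\kappa))$, so no deadline below $D(\kappa)$ can be met for all barriers.

\begin{definition}
A mode $X$ is \emph{safe} if $\ell_\kappa X>0$ for all $\kappa\in K$. The \emph{critical rate} is
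\[
s^*=\inf\{s\ge0:\ \text{there is no safe mode at }s\}\in[0,\infty].
\]
\end{definition}

The criterion of this paper is $s^*=\infty$. It involves only the ODE problem \eqref{eq:bvp} and the functionals $\ell_\kappa$.

\section{Nominal Safe Control Design}
The design has four steps. We first make the closed loop reproduce any mode. We then join the safe modes into one decaying signal. Next we relate fast modes to the arrival times. Finally we repeat the signal to dominate any admissible barrier. Assumption~\ref{as:reg} is in force throughout.

\subsection{First step: reproducing the modes}
Following the fading-memory viewpoint of \cite{BC}, let $\mathcal F$ be the space of continuous $m:(-\infty,0]\to\mathcal U$ with $e^{\omega\tau}|m(\tau)|\to0$ as $\tau\to-\infty$. Its norm is $\|m\|_{\mathcal F}=\sup_{\tau\le0}e^{\omega\tau}|m(\tau)|$.

If $m$ vanishes near $-\infty$, let $\Gamma m$ be the closed-loop state $(X,\chi)$ at time $0$, starting from rest with $v=0$. Such $m$ are dense in $\mathcal F$, and \eqref{eq:iss} gives $\|\Gamma m\|\le M\|m\|_{\mathcal F}$. Hence $\Gamma$ extends to $\mathcal F$ with the same bound. If $m$ is continuous on $\R$ and $m_0\in\mathcal F$, then $t\mapsto\Gamma m_t$ is a closed-loop solution. To see this, cut $m$ off near $-\infty$ and pass to the limit using \eqref{eq:iss}.

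\begin{lemma}\label{lem:modes}
Let $s>-\omega$.
\begin{enumerate}
\item[i)] For $\xi\in\mathcal U$, the closed loop with $v=0$ and $m=e^{st}\xi$ has exactly one solution proportional to $e^{st}$, namely $e^{st}\Gamma(e^{s\cdot}\xi)$. The plant part $W_s\xi$ of $\Gamma(e^{s\cdot}\xi)$ is a mode at $s$, and $\|W_s\xi\|\le M|\xi|$.
\item[ii)] For a mode $X$ at $s$ with input $U$, put $\xi(X)=(U,\mathcal MX)$. Then $W_s\xi(X)=X$, and $|\xi(X)|\le c_0\|X\|$ with $c_0$ independent of $s$.
\item[iii)] The modes at $s$ form a space of dimension $n_u$.
\item[iv)] If $s^*<\infty$, there is no safe mode at $s^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) Existence and the bound follow from the properties of $\Gamma$. The difference of two such solutions is $O(e^{-\omega t})$ by \eqref{eq:iss}, so it is zero. Applying (F2) to $e^{st}W_s\xi$ at any point larger than $s$ shows that $W_s\xi$ is a mode at $s$.

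ii) If the plant follows $e^{st}X$ and $m=e^{st}\xi(X)$, the input of $\mathcal K$ is zero. So $e^{st}(X,0)$ is a closed-loop solution, and i) applies. The bound holds because $\mathcal M$ is bounded and $EU=w(1)-Qz(1)$.

iii) Integrate the ODE in \eqref{eq:bvp} from $x=0$, and let $\Phi$ be its transition matrix. Then \eqref{eq:bvp} becomes
\begin{equation}\label{eq:Delta}
\Delta(s)\,(Y,w(0),U)=\Big(Y_0,\ [-Q\ \ I]\int_0^1\Phi(1,x)\Lambda(x)^{-1}\zeta_0(x)\,dx\Big),
\end{equation}
where $\Delta(s)$ has $n+n_w$ rows and $n+n_w+n_u$ columns. The right side takes every value as $(Y_0,\zeta_0)$ varies. By (F2), applied to the regulated trajectory from $(Y_0,\zeta_0)$, equation \eqref{eq:Delta} is always solvable. So $\Delta(s)$ is onto, and its kernel has dimension $n_u$.

iv) The map $s\mapsto e^{s\cdot}\xi$ is continuous from $(-\omega,\infty)$ into $\mathcal F$. If $X$ is a safe mode at $s$, then $W_{s'}\xi(X)$ is therefore a safe mode at every nearby $s'$. So the set defining $s^*$ is closed.
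\end{proof}

Let $g_\kappa(m)$ be $\ell_\kappa$ applied to the plant part of $\Gamma m$. For $m$ vanishing on $(-\infty,0]$, superposition gives
\begin{equation}\label{eq:sup}
h_\kappa(t)=h^0_\kappa(t)+g_\kappa(m_t).
\end{equation}
By Lemma~\ref{lem:modes}, $g_\kappa(e^{s\cdot}\xi(X))=\ell_\kappa X$ for each mode $X$ at $s$.

\subsection{Second step: sweeping the real axis}
The next lemma is stated for a general family, so that it also applies to uncertain plants.

\begin{lemma}\label{lem:sweep}
Let $\{g_i\}_{i\in I}$ be linear functionals on $\mathcal F$ of norm at most $M$, and let $\gamma>0$. Suppose that for each $s\in[0,\gamma]$ there is $\xi_s\in\mathcal U$ with $\inf_ig_i(e^{s\cdot}\xi_s)>0$. Then for every sufficiently large $L$ there is a continuous, exponentially decaying signal $p^\gamma$, zero for $t\le0$, such that for all $i\in I$,
\begin{equation}\label{eq:sweep}
g_i(p^\gamma_t)\ge
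\begin{cases}
e^{\gamma t}g_i(e^{\gamma\cdot}\xi_\gamma)-M|\xi_\gamma|,&0\le t\le L,\\
0,&t\ge L.
\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The function $s'\mapsto\inf_ig_i(e^{s'\cdot}\xi_s)$ is continuous, so it is positive on an open interval around $s$. For $s\ne\gamma$, shrink this interval to exclude $\gamma$. For some $\lambda\in(0,\omega/2)$, finitely many of these intervals cover $[-\lambda,\gamma]$. A subordinate partition of unity gives a smooth $\eta:[-\lambda,\gamma]\to\mathcal U$ and $c>0$ with
\[
\eta(\gamma)=\xi_\gamma,\qquad g_i(e^{s\cdot}\eta(s))\ge2c\quad\text{for all }i\in I,\ s\in[-\lambda,\gamma].
\]
Put $\eta_0=\max|\eta|$, $\eta_1=\max|\eta'|$ and $\varepsilon=c/[M(\eta_1/\omega+2\eta_0/\omega^2)]$. For $t\in\R$, define
\begin{equation}\label{eq:chirp}
\sigma(t)=\max\{-\lambda,\ \gamma-\varepsilon(t-L)^+\},\qquad
\phi(t)=\int_0^t\sigma,\qquad r(t)=e^{\phi(t)}\eta(\sigma(t)).
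\end{equation}

Fix $t$, and let $s=\sigma(t)$. Since $\sigma$ is nonincreasing and $\varepsilon$-Lipschitz,
\[
0\le\phi(t)-\phi(t-u)-su\le\varepsilon u^2/2,\qquad u\ge0 .
\]
Using $s\ge-\omega/2$, we obtain
\[
e^{-\omega u}\big|r(t-u)-e^{\phi(t)-su}\eta(s)\big|
\le\varepsilon e^{\phi(t)}e^{-\omega u/2}\Big(\eta_1u+\frac{\eta_0u^2}{2}\Big)
\le\frac cM\,e^{\phi(t)} .
\]
Thus $\|r_t-e^{\phi(t)}e^{s\cdot}\eta(s)\|_{\mathcal F}\le ce^{\phi(t)}/M$, and so
\begin{equation}\label{eq:pos}
g_i(r_t)\ge c\,e^{\phi(t)}\quad\text{for all }t\in\R,\ i\in I.
\end{equation}

Set $p^\gamma(t)=r(t)-e^{-\omega t}\xi_\gamma$ for $t\ge0$, and $p^\gamma(t)=0$ for $t<0$. This signal is continuous and $O(e^{-\lambda t})$. Since $|r(\tau)-p^\gamma(\tau)|\le e^{-\omega\tau}|\xi_\gamma|$ for all $\tau\in\R$,
\[
g_i(p^\gamma_t)\ge g_i(r_t)-M|\xi_\gamma|e^{-\omega t}.
\]
For $t\le L$ we have $r_t=e^{\gamma t}e^{\gamma\cdot}\xi_\gamma$, which gives the first line of \eqref{eq:sweep}. For $t\ge L$ we have $\phi(t)\ge\gamma L-\omega t$, so \eqref{eq:pos} gives $g_i(p^\gamma_t)\ge e^{-\omega t}(ce^{\gamma L}-M|\xi_\gamma|)$. This is nonnegative for large $L$, because $c$ does not depend on $L$.
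\end{proof}

\subsection{Third step: reaching the arrival time}
We use the theorem on bounded moments \cite{Mikusinski}: if $f$ is continuous on $[0,a]$ and $\int_0^ae^{jt}f(t)\,dt$ is bounded over $j=1,2,\dots$, then $f=0$.

\begin{lemma}\label{lem:arrival}
Let $n_u=1$ and $s^*=\infty$, and let $X_j$ be the safe mode at $s=j$ with $\|X_j\|=1$. Then $D$ is bounded on $K$, and
\begin{equation}\label{eq:div}
\sum_{j\ge1}j^{-2}e^{jT}\ell_\kappa X_j=\infty\quad\text{whenever }T>D(\kappa).
\end{equation}
\end{lemma}

\begin{proof}
The bounded Borel functions on $(0,\infty)$ form the smallest class that contains $C_c$ and is closed under bounded pointwise limits. By (F1), it therefore suffices to use inputs in $C_c$ in the definition of $D$. For such an input and $j\ge\omega_0+1$, the transform $\hat X(j)$ is a mode whose norm is bounded in $j$. By Lemma~\ref{lem:modes}\,iii), it is a bounded multiple of $X_j$.

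If the input is nonnegative and nonzero, this multiple is nonzero. Then $\ell_\kappa\hat X(j)\ne0$, so $D(\kappa)<\infty$. Each set $\{\kappa:D(\kappa)<T\}$ is open, because $\kappa\mapsto\ell_\kappa X(t)$ is continuous. By compactness, $D$ is bounded.

Let $T>T'>D(\kappa)$. Choose $U\in C_c$ such that $f(t)=\ell_\kappa X(t)$ is not identically zero on $[0,T']$. If the series in \eqref{eq:div} converged, we would have $\hat f(j)=O(j^2e^{-jT})$. Then
\[
\int_0^{T'}e^{j(T'-t)}f(t)\,dt=e^{jT'}\hat f(j)-\int_{T'}^\infty e^{-j(t-T')}f(t)\,dt
\]
would stay bounded as $j\to\infty$. This forces $f=0$ on $[0,T']$, a contradiction.
\end{proof}

\subsection{Fourth step: dominating the barrier}
Under Assumption~\ref{as:bar}, define the worst remaining violation of the unmodified regulator,
\[
V(t)=\sup\big\{(h^0_\kappa(\tau))^-:\ \tau\ge t,\ \kappa\in K,\ \text{data in }\mathcal D\big\}.
\]
By \eqref{eq:iss}, $V$ is bounded, nonincreasing and tends to zero. Fix $N>0$ with $N\ge V(0)$, and put $\bar T=\max_KT$. We call $p$ a \emph{pulse} if it is continuous, exponentially decaying, zero for $t\le0$, and satisfies, for all $\kappa$,
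\begin{equation}\label{eq:pulse}
g_\kappa(p_t)\ge
\begin{cases}
-\delta,&0\le t<T(\kappa),\\
N+\delta,&T(\kappa)\le t\le2\bar T,\\
0,&t>2\bar T.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:train}
Let $p$ be a pulse, $a_0=1$, and $a_k=V((k+1)\bar T)/N$ for $k\ge1$. Then \eqref{eq:law} with
\begin{equation}\label{eq:m}
m(t)=\sum_{k\ge0}a_k\,p(t-k\bar T)
\end{equation}
is safe with deadline $T$ and tolerance $\delta$.
\end{lemma}

\begin{proof}
The sum is locally finite, $a_k$ is nonincreasing with limit zero, and $p$ decays exponentially. So $m$ is continuous, bounded and tends to zero. Property 1) follows from \eqref{eq:iss}.

For $t<\bar T$ only the term $k=0$ acts, and properties 2) and 3) follow from \eqref{eq:sup} and \eqref{eq:pulse}. Let $k\bar T\le t<(k+1)\bar T$ with $k\ge1$. In $g_\kappa(m_t)$, the terms after $k$ vanish and the terms before $k-1$ are nonnegative. Hence
\[
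g_\kappa(m_t)\ge(N+\delta)a_{k-1}-\delta a_k\ge Na_{k-1}\ge V(k\bar T)\ge V(t).
\]
By \eqref{eq:sup}, properties 2) and 3) hold at $t$.
\end{proof}

\subsection{Result of the nominal design}
\begin{theorem}\label{th:suff}
Let Assumptions~\ref{as:reg} and~\ref{as:bar} hold, and let $\delta>0$. In each of the following cases there is a signal $m$ for which \eqref{eq:law} is safe with deadline $T$ and tolerance $\delta$.
\begin{enumerate}
\item[a)] $n_u=1$, $s^*=\infty$, and $T$ is any continuous function with $T>D$ on $K$.
\item[b)] $0<\gamma<s^*$ and $T=\gamma^{-1}\ln\big(c_\gamma(2+N/\delta)\big)$, where $c_\gamma\ge1$ is a constant independent of $\delta$, $\mathcal D$ and $b$.
\item[c)] $K$ is finite, $s^*=\infty$ and $T=T_0$, where $T_0$ is a constant that depends only on the plant and the functionals $\ell_\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:train}, it is enough to find a pulse.

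a) The sums $S_J(\kappa)=\sum_{j\le J}j^{-2}e^{jT(\kappa)}\ell_\kappa X_j$ are continuous in $\kappa$. By Lemma~\ref{lem:arrival}, they increase to infinity at every $\kappa$. Since $K$ is compact, some $J$ gives $S_J\ge2Mc_0(2+N/\delta)$ on all of $K$. Apply Lemma~\ref{lem:sweep} for $\gamma=1,\dots,J$, with $\xi_j=\xi(X_j)$ and a common $L\ge2\bar T$. Put
\[
p=\frac{\delta}{2Mc_0}\sum_{j=1}^Jj^{-2}p^j .
\]
Since $|\xi_j|\le c_0$ and $\sum j^{-2}<2$,
\[
g_\kappa(p_t)\ge\frac{\delta}{2Mc_0}\sum_{j=1}^Jj^{-2}e^{jt}\ell_\kappa X_j-\delta,\qquad0\le t\le L .
\]
The right side is at least $-\delta$, and it is at least $N+\delta$ for $t\ge T(\kappa)$. Also $g_\kappa(p_t)\ge0$ for $t\ge L$. So $p$ is a pulse.

b) Suppose that $T>0$ is constant and that a safe mode $X$ at $\gamma\in(0,s^*)$ satisfies
\begin{equation}\label{eq:one}
e^{\gamma T}\min_\kappa\ell_\kappa X\ge Mc_0\|X\|(2+N/\delta).
\end{equation}
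Apply Lemma~\ref{lem:sweep} with $\xi_\gamma=\xi(X)$ and $L\ge2T$. Then $\delta p^\gamma/(Mc_0\|X\|)$ is a pulse. Fixing $X$ and taking $c_\gamma=\max\{1,Mc_0\|X\|/\min_\kappa\ell_\kappa X\}$ proves b).

c) Fix a nonnegative, nonzero function in $C_c$. Let $X^l$ be the response from rest, with $v=0$, when this function is applied to input $l$. The entries $H_{\kappa l}(s)=\ell_\kappa\hat X^l(s)$ are bounded and analytic on $\operatorname{Re}s\ge\omega_0+1$. For real $s$ in this range, the modes $\hat X^l(s)$ have uniformly bounded norms and independent inputs. By Lemma~\ref{lem:modes}\,iii) they form a basis of the modes. Hence
\[
\nu(s)=\max\{\nu:\ (H(s)\alpha)_\kappa\ge\nu\text{ for all }\kappa,\ |\alpha|_\infty\le1\}>0 .
\]
This linear program attains its value at a vertex. By Cramer's rule, $\nu(s)$ is a quotient of two members of a fixed finite list of determinants with entries $0,\pm1,\pm H_{\kappa l}(s)$. All members are bounded and analytic. Let $R$ be the product of those that are not identically zero. The numerator of $\nu(s)$ is a factor of $R$, so $\nu(s)\ge c_1|R(s)|$ with $c_1>0$.

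By the Phragm\'en--Lindel\"of principle \cite{Boas}, a nonzero bounded analytic function in a right half-plane cannot decay faster than every exponential on the real axis. So $e^{sT_0}\nu(s)$ is unbounded for some $T_0>0$. Thus, whatever $N/\delta$ is, \eqref{eq:one} holds with $T=T_0$ for some $\gamma$ and $X=\sum_l\alpha_l\hat X^l(\gamma)$.
\end{proof}

The next statement has the three-case form of the guarantee in \cite{WK}, for all constraints at once.

\begin{corollary}\label{cor:inv}
Let Assumptions~\ref{as:reg} and~\ref{as:bar} hold, with $n_u=1$ and $s^*=\infty$. Suppose that $D$ is continuous and that the functions $h^0_\kappa$ are uniformly equicontinuous in $t$, over $K$ and $\mathcal D$. For any $t_a,\mu>0$ there is one signal $m$ that gives property 1) and, for all $\kappa$ and all data in $\mathcal D$, the following.
\begin{enumerate}
\item[a)] If $h^0_\kappa\ge0$ on $[0,D(\kappa))$ and $h^0_\kappa(D(\kappa))\ge\mu$, then $h_\kappa(t)\ge0$ for all $t\ge0$.
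\item[b)] If $h^0_\kappa(D(\kappa))\ge\mu$, then $h_\kappa(t)\ge0$ for $t\ge D(\kappa)$.
\item[c)] In every case, $h_\kappa(t)\ge0$ for $t\ge D(\kappa)+t_a$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose $t'\in(0,t_a]$ so that each $h^0_\kappa$ varies by at most $\mu/2$ on intervals of length $t'$. Apply Theorem~\ref{th:suff}\,a) with $T=D+t'$ and $\delta=\mu/2$. Property 2) covers $t\ge D+t'$, and property 3) covers $[D,D+t']$. On $[0,D)$ we have $h_\kappa=h^0_\kappa$.
\end{proof}

\begin{remark}[Constraints on the ODE]
Let $n_z=n_w=n_u=1$. The modes at $s\ge0$ are the multiples of the one with $Y=\operatorname{adj}(sI-A)B$ and $w(0)=\det(sI-A)$. For $\ell_\kappa X=c_\kappa^TY$, the criterion therefore says that the polynomials $c_\kappa^T\operatorname{adj}(sI-A)B$ have one common strict sign on $[0,\infty)$. Nonreal zeros in the right half-plane are allowed. In \cite{WK} the polynomial is a nonzero constant, and Assumption~3 there makes the safe set a half-line $\pm e\ge b(t)$ with $b(t)\to0$. So the criterion always holds in that setting.
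\end{remark}

\section{Necessity of the Criterion}
The obstructions in this section apply to every input. They therefore hold for nonlinear and time-varying controllers, even with full knowledge of the state and of the future barrier.

\subsection{An inequality for regulated trajectories}
\begin{lemma}\label{lem:obs}
Let Assumption~\ref{as:reg} hold, and suppose there is no safe mode at $s\ge0$. Let $X$ be a plant solution with $v=0$ and $X(t)\to0$, where $X(0)$ is a mode, possibly zero, at some $s_1>s$. If $\ell_\kappa X(t)\ge\beta(t)$ for all $\kappa$ and $t$, and $e^{-st}\beta(t)$ is integrable, then
\begin{equation}\label{eq:obs}
\int_0^\infty e^{-st}\beta(t)\,dt+\frac{\min_\kappa\ell_\kappa X(0)}{s_1-s}\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $X^\tau$ follow $X$ up to time $\tau$, and then follow the regulator with $\chi(\tau)=0$ and $m=0$. It decays exponentially, and $\int_\tau^\infty\|X^\tau\|\le M\|X(\tau)\|/\omega$. By (F2), $\hat X^\tau(s)$ solves \eqref{eq:bvp} with source $X(0)$. Also, $X(0)/(s_1-s)$ solves it with source $-X(0)$. Their sum is a mode at $s$, so it is not safe. Some $\ell_\kappa$ is nonpositive on it, which gives
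\[
\int_0^\tau e^{-st}\beta(t)\,dt-\frac M\omega\|X(\tau)\|+\frac{\min_\kappa\ell_\kappa X(0)}{s_1-s}\le0 .
\]
Let $\tau\to\infty$.
\end{proof}

\subsection{Result on solvability}
Let $\beta_{T,N}$ equal $-1$ on $[0,T)$, $N$ on $[T,T+1]$, and $0$ afterwards. This barrier leaves a unit margin until an obstacle of height $N$ passes. Let $T^*(N)$ be the infimum of the $T$ for which some plant solution with $v=0$ satisfies
\begin{equation}\label{eq:clear}
X(0)=0,\qquad X(t)\to0,\qquad\ell_\kappa X(t)\ge\beta_{T,N}(t)\quad\text{for all }\kappa,t.
\end{equation}

\begin{theorem}\label{th:nec}
Let Assumption~\ref{as:reg} hold.
\begin{enumerate}
\item[a)] For any $n_u$ and $K$, with the conventions $1/0=\infty$ and $1/\infty=0$,
\[
\lim_{N\to\infty}\frac{T^*(N)}{\ln N}=\frac1{s^*}.
\]
\item[b)] Let $n_u=1$ or let $K$ be finite. Then $s^*=\infty$ if and only if there is a deadline $T$ with the following property: for every $\delta>0$, and every $\mathcal D$ and $b$ satisfying Assumption~\ref{as:bar}, some controller is safe with deadline $T$ and tolerance $\delta$.
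\item[c)] Suppose there is no safe mode at $s\ge0$, but there is a safe mode $X_1$ at some $s_1>s$. Let $v=0$, and fix any bounded barrier, nonnegative if $s=0$. For all large $a$, the initial state $aX_1$ gives $h_\kappa\ge1$ on $[0,D(\kappa))$ for all $\kappa$. Yet no input achieves both $X(t)\to0$ and $h_\kappa(t)\ge0$ for all $\kappa,t$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\mathcal D=\{0\}$ and $b_\kappa=\beta_{T,N}$. Then Assumption~\ref{as:bar} holds, $V(0)=N$, and $h^0_\kappa=1$ on $[0,T)$. So any controller that is safe with tolerance $1$ and deadline at most $T$ produces \eqref{eq:clear}.

a) By this observation and Theorem~\ref{th:suff}\,b), $T^*(N)\le\gamma^{-1}\ln(c_\gamma(2+N))$ for each $\gamma\in(0,s^*)$. This is the upper bound. If $s^*<\infty$, Lemmas~\ref{lem:modes}\,iv) and~\ref{lem:obs} show that \eqref{eq:clear} implies $\int_0^\infty e^{-s^*t}\beta_{T,N}\,dt\le0$. For $s^*>0$ this gives $Ne^{-s^*(T+1)}\le1/s^*$, so
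\[
T^*(N)\ge\frac{\ln(s^*N)}{s^*}-1 .
\]
For $s^*=0$ it gives $T^*(N)\ge N$.

b) If $s^*=\infty$, use Theorem~\ref{th:suff}\,a) or c), recalling that $D$ is bounded when $n_u=1$. Conversely, if such a deadline exists, the observation gives $T^*(N)\le\bar T$ for all $N$. Then $s^*=\infty$ by a).

c) One solution from $aX_1$ is $ae^{s_1t}X_1$, and all solutions from $aX_1$ share the same $h_\kappa$ on $[0,D(\kappa))$. So $h_\kappa\ge a\min_\kappa\ell_\kappa X_1-\sup b\ge1$ there for large $a$. A safe solution tending to zero would satisfy \eqref{eq:obs}, with $\beta=\inf b$ if $s>0$ and $\beta=0$ if $s=0$. This is false for large $a$.
\end{proof}

\begin{remark}[Scope]
The equivalence in b) concerns the class of all barriers in Assumption~\ref{as:bar}. A particular barrier and initial state can be feasible when $s^*<\infty$. For instance, a two-sided constraint has $s^*=0$, but it is met from small initial data if the steady state satisfies it with a margin.
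\end{remark}

\section{Uncertain Plant Parameters}
Now let the plant depend on an unknown $\theta$ in a compact connected metric space $\Theta$. The transport speeds may be uncertain, and $\Theta$ need not be small.

\begin{assumption}\label{as:rob}
The plant coefficients and $\mathcal M$ are continuous in $\theta$, in the supremum and operator norms respectively. The functionals $\ell^\theta_\kappa$ have norm at most one, and $(\theta,\kappa)\mapsto\ell^\theta_\kappa X$ is continuous whenever $\zeta$ is continuous. One controller $\mathcal K$ satisfies Assumption~\ref{as:reg} for all $\theta$ with the same $M,\omega$, where $\Pi,\Pi_c$ may depend on $\theta$.
\end{assumption}

This is the setting of a robust internal-model regulator. The difficulty noted in \cite{WK} is that the transient of the internal model depends on the control input. Here that transient is part of $\Gamma$, and it turns out to change only the amplitude of each mode.

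\begin{theorem}\label{th:robust}
Let $n_u=1$, and let Assumption~\ref{as:rob} hold. Suppose that $s^*=\infty$ for each $\theta$ and that Assumption~\ref{as:bar} holds uniformly in $\theta$. Let $\delta>0$, and let $T(\theta,\kappa)>D(\theta,\kappa)$ be continuous. Then one signal $m$, independent of $\theta$, makes \eqref{eq:law} safe with deadline $T(\theta,\cdot)$ and tolerance $\delta$ for every $\theta\in\Theta$.
\end{theorem}

By Theorem~\ref{th:nec}\,b), the condition $s^*=\infty$ cannot be dropped for any $\theta$.

\begin{proof}
Fix $\theta_0\in\Theta$ and $s\ge0$. Let $X^\theta_s$ be the safe mode of plant $\theta$ with norm one. It is continuous in $\theta$, since the matrix $\Delta(s)$ in \eqref{eq:Delta} is continuous in $\theta$ and has a one-dimensional kernel. So $\xi^\theta_s=\xi(X^\theta_s)$ is continuous in $\theta$, and $|\xi^\theta_s|\le c_0$ with $c_0$ independent of $\theta$ and $s$.

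Drive the loop of plant $\theta$ with the nominal signal $e^{st}\xi_s^{\theta_0}$. By Lemma~\ref{lem:modes}, $W^\theta_s\xi^{\theta_0}_s=\alpha_\theta X^\theta_s$ for some real $\alpha_\theta$. The signal $e^{st}(\xi^{\theta_0}_s-\alpha_\theta\xi^\theta_s)$ therefore gives an exponential solution of this loop with $X=0$, and hence with $U=0$ and $y=0$. A solution in which the plant is at rest remains a solution when plant $\theta$ is replaced by plant $\theta_0$. By uniqueness, $W^{\theta_0}_s(\xi^{\theta_0}_s-\alpha_\theta\xi^\theta_s)=0$, that is,
\[
X^{\theta_0}_s=\alpha_\theta\,W^{\theta_0}_s\xi^\theta_s .
\]
This identity shows that $|\alpha_\theta|\ge1/(Mc_0)$ and that $\alpha_\theta$ is continuous in $\theta$. Since $\alpha_{\theta_0}=1$ and $\Theta$ is connected, $\alpha_\theta$ is positive. Thus the functionals $g_{\theta,\kappa}$ of the closed loops satisfy
\begin{equation}\label{eq:rob}
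g_{\theta,\kappa}(e^{s\cdot}\xi^{\theta_0}_s)=\alpha_\theta\,\ell^\theta_\kappa X^\theta_s\ge\frac{\ell^\theta_\kappa X^\theta_s}{Mc_0}>0 .
\end{equation}
The left side is continuous on the compact set $I=\Theta\times K$. So Lemma~\ref{lem:sweep} applies on $I$ with $\xi_s=\xi^{\theta_0}_s$.

By \eqref{eq:rob} and Lemma~\ref{lem:arrival}, the continuous sums
\[
S_J(\theta,\kappa)=\sum_{j\le J}j^{-2}e^{jT(\theta,\kappa)}g_{\theta,\kappa}(e^{j\cdot}\xi_j^{\theta_0})
\]
increase to infinity at each point of $I$. Take the supremum over $\Theta$ as well in the definitions of $V$ and $\bar T$. The proofs of Theorem~\ref{th:suff}\,a) and Lemma~\ref{lem:train} now apply with these sums and with $I$ in place of $K$.
\end{proof}

\section{Application to UAV Delivery with a Safe Cable}
\subsection{Model}
We take the cable-payload model of \cite{WK} with unit length, and allow the density $\rho$ and the tension $T_c$ to be positive $C^1$ functions of $x$:
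\begin{gather*}
M_0\ddot y_1=-d_0\dot y_1+T_c(0)u_x(0,t)+f_1,\qquad
\rho u_{tt}=(T_cu_x)_x-d_cu_t+f_2,\\
u(0,t)=y_1(t),\qquad T_c(1)u_x(1,t)=U+f_3 .
\end{gather*}
The wind loads $f_i$ are linear in $v$, and $e=y_1-P_rv$. Let $q=\sqrt{T_c/\rho}$. The variables $Y=(y_1,\dot y_1)$, $z=u_t-qu_x$ and $w=u_t+qu_x$ give the form \eqref{eq:p1}--\eqref{eq:p4}, with $P=-1$, $C=(0,2)$, $Q=1$ and $E>0$.

The pair $(A,B)$ is controllable, and \eqref{eq:regeq} is solvable with $\Pi_Y=(P_r;P_rS)$. So Proposition~\ref{prop:reg} supplies a regulator. The whole cable must stay on one side of an obstacle, so we take $K=[0,1]$ and require
\[
\ell_xX(t):=y_1(t)+\int_0^x\frac{w-z}{2q}\,dx'=u(x,t)\ \ge\ b_x(v(t),t),\qquad x\in[0,1].
\]

\subsection{Controller and results}
\begin{proposition}\label{prop:cable}
For these constraints, $D(x)=\int_x^1dx'/q$. Moreover, $s^*=\infty$ if
\begin{equation}\label{eq:cable}
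\bigg(\frac{(d_0^-)^2}{4M_0}+\int_0^1\frac{(d_c^-)^2}{4\rho}\,dx\bigg)\int_0^1\frac{dx}{T_c}<1 .
\end{equation}
\end{proposition}

\begin{proof}
Starting from rest, the state vanishes ahead of the $w$-characteristic from $(1,0)$. So $D(x)\ge\int_x^1dx'/q$. For a unit step input, $w$ has a positive jump across this characteristic, while $z$ is continuous across it. Hence, for $x>0$, $u(x,t)>0$ just after the front passes $x$. For $x=0$, $w(0,t)>0$ just after the front arrives, and so $y_1>0$ then. This proves the formula for $D$.

The modes at $s$ correspond to the multiples of $u=e^{st}\psi(x)$, where
\[
(T_c\psi')'=(\rho s^2+d_cs)\psi,\qquad\psi(0)=1,\qquad T_c(0)\psi'(0)=M_0s^2+d_0s .
\]
We must show that $\psi>0$. Suppose $\psi(x_0)=0$ for some $x_0\in(0,1]$. Integration by parts gives
\[
0<\int_0^{x_0}T_c\psi'^2\,dx=-(M_0s^2+d_0s)\psi(0)^2-\int_0^{x_0}(\rho s^2+d_cs)\psi^2\,dx .
\]
For $s\ge0$, we have $-(M_0s^2+d_0s)\le(d_0^-)^2/(4M_0)$ and $-(\rho s^2+d_cs)\le(d_c^-)^2/(4\rho)$. By the Cauchy--Schwarz inequality,
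\[
\max_{[0,x_0]}\psi^2\le\int_0^1\frac{dx}{T_c}\int_0^{x_0}T_c\psi'^2\,dx .
\]
Together these contradict \eqref{eq:cable}.
\end{proof}

Condition \eqref{eq:cable} holds whenever the damping is nonnegative. The anti-damped example of \cite{WK} has $M_0=15$, $\rho=0.5$, $T_c=147$ and $d_0=d_c=-1$, and the left side of \eqref{eq:cable} equals $31/8820$.

Under \eqref{eq:cable}, Theorem~\ref{th:suff}\,a) applies to every obstacle satisfying Assumption~\ref{as:bar}. The payload tracks its reference, and each point $x$ of the cable is clear of the obstacle from time $\int_x^1dx'/q+t_a$ on, for any chosen $t_a>0$. Since $u_t=(z+w)/2$ is bounded, Corollary~\ref{cor:inv} also applies when the obstacle is uniformly Lipschitz in time. A cable that is clear until the control wave arrives, with margin $\mu$ at that moment, then stays clear for all time.

The criterion also separates the safety of the cable from that of the payload. The payload constraint alone always meets it, because $\psi(0)=1$. Now take a uniform cable with $d_c\le-2\pi\sqrt{\rho T_c}$. At $s=-d_c/(2\rho)$ we have $\psi''=-k^2\psi$ with $k\ge\pi$, so $\psi$ vanishes in $[0,1]$. Safe modes still exist for large $s$. By Theorem~\ref{th:nec}\,c), there are initially safe states from which no controller both regulates the system and keeps the whole cable safe.

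\section{Conclusion}
For linear hyperbolic PDE-ODE systems with a linear regulator, safe regulation under one-sided constraints is governed by the real exponential solutions of the plant. With one input or finitely many constraints, a fixed deadline exists exactly when a safe mode exists at every $s\ge0$. In general, the first rate without a safe mode determines how the deadline grows with the barrier.

The results concern solvability and timing. They do not optimize the control effort, and the sweep \eqref{eq:chirp} can have a very large peak. Since the safe signals $m$ form a convex set, the smallest peak can be sought by convex optimization, whose feasibility is established here. Input saturation is not treated, and the best fixed deadline for several inputs remains open.

\section*{Appendix: A Regulator for $2\times2$ Plants}
The following predictor construction is of a standard type. It is included to verify \eqref{eq:iss} in the supremum norm.

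\begin{proposition}\label{prop:reg}
Let $n_z=n_w=n_u=1$, $y=(X,v)$ and $e=C_1Y-P_rv$. Suppose that $(A,B)$ is stabilizable and that
\begin{equation}\label{eq:regeq}
\Pi_YS=A\Pi_Y+B\Pi_w+G_1,\qquad C_1\Pi_Y=P_r
\end{equation}
is solvable. Then a static feedback satisfies Assumption~\ref{as:reg}.
\end{proposition}

\begin{proof}
Solve $\Lambda\Pi_\zeta'=\Pi_\zeta S-\Sigma\Pi_\zeta-G_2$ with $\Pi_\zeta(0)=(P\Pi_w+C\Pi_Y+G_3;\ \Pi_w)$, and define the steady input by \eqref{eq:p4}. Subtracting this steady state reduces the problem to $v=0$.

Let $D_w,D_z$ be the times that $w$ and $z$ take to cross $[0,1]$, and choose $K_0$ with $A+BK_0$ Hurwitz. The domain of dependence of $(0,t+D_w)$ at time $t$ is $[0,1]$. Integration along characteristics therefore gives
\[
w(0,t+D_w)-K_0Y(t+D_w)=k\,w(1,t)+FX(t).
\]
Here $k>0$, and $F$ is a linear function of $Y$ plus an integral of $\zeta$ against a bounded kernel. Define $\mathcal K$ by $EU=-Qz(1,t)-k^{-1}FX(t)$.

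Under \eqref{eq:law}, $w(1,t)=-k^{-1}FX(t)+O(|m(t)|)$. This closed loop is well posed by successive approximation, which also gives \eqref{eq:iss} on any bounded time interval. For $t>0$,
\[
w(0,t+D_w)=K_0Y(t+D_w)+O(|m(t)|).
\]
Since $A+BK_0$ is Hurwitz, $|Y(t+D_w)|+|\zeta(0,t+D_w)|$ is bounded by an expression of the form on the right of \eqref{eq:iss}. Finally, solving the PDE with $x$ as the evolution variable bounds $\sup_x|\zeta(x,t)|$ by a constant times the supremum of $|\zeta(0,\cdot)|$ on $[t-D_z,t+D_w]$. This gives \eqref{eq:iss} for $t>D_w+D_z$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Aamo} O.~M. Aamo. Disturbance rejection in $2\times2$ linear hyperbolic systems. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem{Ames} A.~D. Ames, X. Xu, J.~W. Grizzle and P. Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control}, 62, 2017.
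\bibitem{AFO} J.-P. Aubin, H. Frankowska and C. Olech. Controllability of convex processes. \emph{SIAM J. Control Optim.}, 24, 1986.
\bibitem{Boas} R.~P. Boas. \emph{Entire Functions}. Academic Press, 1954.
\bibitem{BC} S. Boyd and L.~O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. \emph{IEEE Trans. Circuits Syst.}, 32, 1985.
\bibitem{Cohen} M.~H. Cohen, P. Ong, P. Mestres and A.~D. Ames. Safety filtering with an infinite number of constraints. arXiv:2604.15477, 2026.
\bibitem{CT} J.-M. Coron and E. Tr\'elat. Global steady-state stabilization and controllability of 1D semilinear wave equations. \emph{Commun. Contemp. Math.}, 8, 2006.
\bibitem{Darbha} S. Darbha. On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response. \emph{Automatica}, 39, 2003.
\bibitem{Deutscher1} J. Deutscher. Output regulation for general linear heterodirectional hyperbolic systems with spatially-varying coefficients. \emph{Automatica}, 85, 2017.
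\bibitem{Deutscher2} J. Deutscher. Backstepping design of robust state feedback regulators for linear $2\times2$ hyperbolic systems. \emph{IEEE Trans. Automat. Control}, 62, 2017.
\bibitem{DE} H.~G. Diamond and M. Ess\'en. Functions with non-negative convolutions. \emph{J. Math. Anal. Appl.}, 63, 1978.
\bibitem{EC} J. Eising and M.~K. Camlibel. A geometric approach to convex processes: from reachability to stabilizability. arXiv:2106.05128, 2021.
\bibitem{FP} M. Fekete and G. P\'olya. \"Uber ein Problem von Laguerre. \emph{Rend. Circ. Mat. Palermo}, 34, 1912.
\bibitem{HC} W.~P.~M.~H. Heemels and M.~K. Camlibel. Controllability of linear systems with input and state constraints. \emph{Proc. IEEE Conf. Decision and Control}, 2007.
\bibitem{Jiang} Y. Jiang and J. Wang. Output-positive adaptive control of parabolic PDE-ODE cascades. arXiv:2602.04656, 2026.
\bibitem{KV} O.~M. Katkova and A.~M. Vishnyakova. A continual analogue of a theorem by M.~Fekete and G.~P\'olya. Preprint, 2001.
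\bibitem{Koga} S. Koga and M. Krstic. Safe PDE backstepping QP control with high relative degree CBFs: Stefan model with actuator dynamics. \emph{IEEE Trans. Automat. Control}, 68, 2023.
\bibitem{KB} M. Krstic and M. Bement. Nonovershooting control of strict-feedback nonlinear systems. \emph{IEEE Trans. Automat. Control}, 51, 2006.
\bibitem{Lau} K. Lau, R.~H. Middleton and J.~H. Braslavsky. Undershoot and settling time tradeoffs for nonminimum phase systems. \emph{IEEE Trans. Automat. Control}, 48, 2003.
\bibitem{Mestres} P. Mestres, S.~S. Mousavi and A.~D. Ames. Dynamical properties of safety filters for linear systems and affine control barrier functions. arXiv:2603.17401, 2026.
\bibitem{Mikusinski} J. Mikusi\'nski. \emph{Operational Calculus}. Pergamon Press, 1959.
\bibitem{Paunonen} L. Paunonen. Controller design for robust output regulation of regular linear systems. \emph{IEEE Trans. Automat. Control}, 61, 2016.
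\bibitem{PZ} D. Pighin and E. Zuazua. Controllability under positivity constraints of multi-d wave equations. arXiv:1804.02151, 2018.
\bibitem{Taghavian} H. Taghavian. Fundamental limitations of monotonic tracking systems. arXiv:2508.08844, 2025.
\bibitem{WK2} J. Wang and M. Krstic. Safe adaptive control of hyperbolic PDE-ODE cascades. arXiv preprint, 2023.
\bibitem{WK} J. Wang and M. Krstic. Safe output regulation of coupled hyperbolic PDE-ODE systems. arXiv:2512.05822, 2025.
\bibitem{Zhao} Z. Zhao, J. Wang and W. Lan. Data-driven safe output regulation of strict-feedback linear systems with input delay. arXiv:2601.14089, 2026.
\end{thebibliography}

\end{document}
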